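# One Hard Class Slows Every Pair: Sharp Pairwise Lower Bounds for Sketched Multiclass Softmax Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2026) proved that the classification risk of gradient descent in sketched softmax regression follows a single spectral scale. That risk is a sum over class pairs, and the boundary between two classes can be far smoother than the teacher as a whole. We determine how far their rate improves for such a pair. For generic teachers with a unique hardest class, it does not improve at all while training time is the bottleneck. After convergence it improves at most to the square of the cross-entropy excess. A version of this square barrier holds for every linear representation, including learned ones. If the teacher has source exponent $b$ and the pair has exponent $b'>b$, the best sample exponent for the pair is $(b-1)/b$ under early stopping. It is $(\beta-1)/\beta$, with $\beta=\min\{b',2b-1\}$, under joint tuning of width and time. A binary classifier that discards the examples of all other classes attains $(b'-1)/b'$.

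## 1 Introduction

Scaling laws relate test error to model size, sample size and training time. In sketched linear regression they follow from power laws in the feature and teacher spectra (Lin et al., 2024, 2025).

Chen et al. (2026) extended this theory to a $C$-class softmax student trained by full-batch gradient descent (GD). Let $M$ be the sketch dimension, $N$ the sample size, $H_T$ the cumulative step size, and $a,b$ the feature and teacher exponents. They showed that cross-entropy excess and excess zero–one risk both have order
$$
k_T^{1-b}+\frac{k_T}{N},\qquad k_T:=\min\{M,H_T^{1/a}\},\tag{1}
$$
and that disagreement with the Bayes classifier has the square root of this order.

The exponent $b$ belongs to the hardest class contrast. Both decision metrics, however, are sums of one term per class pair. Moreover, the teacher's odds between two classes do not involve any third class. One might therefore expect each term to obey (1) with the exponent of its own pair.

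We show that this strengthening is false, and we find the law that replaces it. A single hard class disturbs the other boundaries in two ways. During optimization, its unlearned part leaks into them at first order. At the optimum, its unobserved part tilts them at second order.

**Contributions.**

- **A square barrier for all linear features.** For generic teachers, an optimal softmax head with cross-entropy excess $\varepsilon$ incurs excess error $\gtrsim\varepsilon^2$ among the classes that remain after any one class is set aside. This is tight, and it holds even if the features contain the exact Bayes boundaries between those classes.

- **A scaling law for every pair.** We prove upper and lower bounds that match at all widths and horizons, apart from the constant in an exponentially decaying transient. Width and time no longer enter only through $k_T$.

- **Polynomial separations.** Early stopping, optimally tuned softmax training and one-versus-one training can have three different sample exponents. At a fixed training time, a wider model can be polynomially worse on an easy pair.

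**Notation.** The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide constants that depend only on $C$ and the constants in the assumptions. The positive constants $c,c',\gamma$ may change between lines. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Expectations over the training sample are conditional on the sketch.

## 2 Preliminaries

We use the model of Chen et al. (2026). Fix $C\ge3$, put $r=C-1$, and let the columns of $U\in\mathbb R^{C\times r}$ be an orthonormal basis of $\mathbf 1^\perp$. Define $\Phi(h)=\log\sum_i e^{(Uh)_i}$.

### 2.1 Teacher and sketched student

The input is $x=\Sigma^{1/2}g$, where $g\sim\mathcal N(0,I_d)$ and $\Sigma=\operatorname{diag}(\lambda_j)$. The one-hot label $y$ is drawn from $p(x)=\operatorname{softmax}(UQg)$. The teacher matrix $Q=A_*\Sigma^{1/2}$ has columns $Q_j$, and $K:=QQ^\top$ is its logit covariance.

The student sees $z=Sx$. Except in Theorem 1, $S\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/M)$ entries and $d\ge2M$. Its logits are $UVz=UYg$, where $Y=Y(V):=VS\Sigma^{1/2}$. We describe a student by either $V$ or $Y$. Its population risk is
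$$
\mathcal R_S(V)=R(Y):=\mathbb E\big[\Phi(Yg)-y^\top UYg\big],\qquad \mathcal E_{\rm CE}(Y):=R(Y)-R(Q).
$$

Let $\Pi$ project onto the row space of $S\Sigma^{1/2}$. Write $Y^*=Y(V^*)$ for the minimizer of $R$ over $\{Y=Y\Pi\}$, and put
$$
P:=Q\Pi,\qquad \Omega:=K-PP^\top,\qquad \Delta:=\operatorname{tr}\Omega .
$$
Thus $\Omega$ is the covariance of the part of the teacher logits that the student cannot see.

### 2.2 Optimization procedures

Population GD on $\mathcal R_S$ produces $V_t^{\rm pop}$. Full-batch GD on the empirical risk $\widehat R_N$ of $N$ independent examples produces $V_t$. Both start at zero and use deterministic steps $0<\eta_t\le\eta_0$, where $\eta_0\le1$ is a sufficiently small constant. We set $H_t=\sum_{s\le t}\eta_s$.

### 2.3 Pairwise evaluation

Let $y_\star(x)$ be the Bayes class and $\hat y(x)$ the predicted class. For $m<n$, let $\mathcal S_{mn}$ be the event $\{y_\star,\hat y\}=\{m,n\}$, and define
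$$
\boxed{\;D_{mn}:=\Pr(\mathcal S_{mn}),\qquad \mathcal E_{mn}:=\mathbb E\big[|p_m(x)-p_n(x)|\,\mathbf 1_{\mathcal S_{mn}}\big].\;}
$$
The decision metrics of Chen et al. are exactly $D=\sum_{m<n}D_{mn}$ and $\mathcal E_{01}=\sum_{m<n}\mathcal E_{mn}$.

Put $w_{mn}=U^\top(e_m-e_n)$. The pair's own sketch residual and its angular error are
$$
\Delta_{mn}:=w_{mn}^\top\Omega\,w_{mn},\qquad
\alpha_{mn}(Y):=\operatorname{dist}\big(Y^\top w_{mn},\ \mathbb R\,Q^\top w_{mn}\big).
$$
The next lemma is a pair-by-pair version of Lemma E.1 of Chen et al. It is proved in Appendix A.

**Lemma 1 (Pairwise transfer).** Suppose $\kappa I\preceq K\preceq\kappa^{-1}I$. If $\|Y-Q\|$ is below a sufficiently small constant, then
$$
D_{mn}(Y)\asymp\alpha_{mn}(Y),\qquad \mathcal E_{mn}(Y)\asymp\alpha_{mn}(Y)^2 .
$$
If also $Y=Y\Pi$, then $\alpha_{mn}(Y)^2\gtrsim\Delta_{mn}$.

### 2.4 Response to unobserved logits

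For $K'\succeq0$, let $B(K')=\mathbb E\,\nabla^2\Phi(h)$ with $h\sim\mathcal N(0,K')$. Write $B=B(K)$, and let $\dot B[\cdot]$ be the derivative of $B(\cdot)$ at $K$. For a symmetric matrix $\Omega$, define $\Lambda[\Omega]\in\mathbb R^{r\times r}$ as the solution of
$$
\mathcal L(\Lambda):=B\Lambda+\dot B[\Lambda K+K\Lambda^\top]=\dot B[\Omega].\tag{2}
$$
Appendix B shows that $\mathcal L$ is invertible and that $\Lambda[\Omega]$ is the leading response of the softmax optimum to hidden logit variance $\Omega$.

## 3 Main Results

### 3.1 Assumptions and interpretations

Let $u=U^\top e_C/\|U^\top e_C\|$ be the direction of class $C$. It is orthogonal to $w_{mn}$ whenever $m<n<C$.

**Assumption 1 (Power laws and nondegeneracy).** We have $\lambda_j\asymp j^{-a}$ and $\|Q_j\|^2\asymp j^{-b}$, with $a>1$ and $1<b<a+1$. Also $\kappa I\preceq K\preceq\kappa^{-1}I$ for a fixed $\kappa>0$.

These are the hypotheses of Chen et al. As they do, we write $q=(b-1)/a\in(0,1)$.

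**Assumption 2 (A unique hardest class).** For some $b_1\in(b,a+1)$, we have $\|(I-uu^\top)Q_j\|^2\lesssim j^{-b_1}$.

So every contrast among classes $1,\dots,C-1$ is smoother than the teacher. The gap $b_1-b$ may be arbitrarily small.

**Assumption 3 (Class coupling).** For all $m<n<C$,
$$
|w_{mn}^\top Bu|\ge\kappa,\qquad |w_{mn}^\top\Lambda[uu^\top]u|\ge\kappa .
$$

Both numbers depend only on $K$. The first is proportional to $\mathbb E[(p_m-p_n)p_C]$, so it asks that $m$ and $n$ not be equally confusable with $C$. Both vanish if $K$ is invariant under exchanging $m$ and $n$, but such cases are exceptional.

**Proposition 1 (Coupling is generic).** For every $C\ge3$, both numbers are nonzero for all $m<n<C$ on an open set of positive definite $K$ with full Lebesgue measure.

**High-probability sketch event.** Let $\mu_1\ge\dots\ge\mu_M$ be the squared singular values of $S\Sigma^{1/2}$, with unit right singular vectors $f_j$. We use the following result of Chen et al. (Lemmas G.11–G.12 and equation (B.18)).

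Let $\widetilde Q$ be a deterministic matrix with a fixed number of rows and $\|\widetilde Q_j\|^2\asymp j^{-\tilde b}$, where $1<\tilde b<a+1$. With probability $1-O(e^{-cM})$,
$$
\mu_j\asymp j^{-a},\qquad \|\widetilde Q(I-\Pi)\|^2\asymp M^{1-\tilde b},\qquad
\sum_{\mu_j\le s}\|\widetilde Qf_j\|^2\lesssim s^{(\tilde b-1)/a}\quad(s>0).\tag{3}
$$
The last bound has a matching lower bound for $L_0M^{-a}\le s\le s_0$, where $L_0,s_0$ are constants. Chen et al. state the upper bound on a similar interval. It extends to all $s>0$ because the sum is monotone, bounded, and zero below $\mu_M$.

We apply (3) to $Q$, and to $(I-uu^\top)Q$ with the row $(j^{-b_1/2})_j$ appended. In Section 3.4 we also apply it to $w_{12}^\top Q$. The *sketch event* is the intersection of these events.

### 3.2 A barrier for every linear representation

We first remove optimization and sampling error, and allow arbitrary linear features.

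**Theorem 1 (Square barrier).** Suppose $\kappa I\preceq K\preceq\kappa^{-1}I$ and Assumption 3 holds. There is $\varepsilon_0>0$ with the following property. For every matrix $S$ with $\varepsilon:=\mathcal E_{\rm CE}(Y^*)\le\varepsilon_0$,
$$
\boxed{\;\varepsilon^2\lesssim\sum_{m<n<C}\mathcal E_{mn}(Y^*)\lesssim\varepsilon,\qquad
\varepsilon\lesssim\sum_{m<n<C}D_{mn}(Y^*)\lesssim\varepsilon^{1/2}.\;}
$$
Both lower bounds are attained, up to constants, whenever $\Delta_{mn}=0$ for all $m<n<C$.

No spectral assumption is made, and $S$ may depend on the teacher or on training data. By Proposition 1 and relabeling, for almost every $K$ the theorem applies with any class in the role of $C$. With three classes, it says that no pair is learned more than quadratically faster than the loss.

### 3.3 Population and full-batch GD scaling

Define
$$
\mathcal P_{mn}(\gamma):=
\underbrace{\Delta_{mn}}_{\text{own residual}}
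+\underbrace{M^{2(1-b)}}_{\text{tilt}}
+\underbrace{H_T^{-q}\,e^{-\gamma H_T/M^a}}_{\text{leakage}} .
$$

**Theorem 2 (Population pairwise law).** Suppose Assumptions 1–3 hold. There are constants $\gamma_+\ge\gamma_->0$ such that, on the sketch event, for all large $M$ and $H_T$ and every pair $m<n$,
$$
\mathcal P_{mn}(\gamma_+)\ \lesssim\ \mathcal E_{mn}(V_T^{\rm pop})\ \asymp\ D_{mn}(V_T^{\rm pop})^2\ \lesssim\ \mathcal P_{mn}(\gamma_-).
$$

**Theorem 3 (Full-batch pairwise law).** Suppose Assumptions 1–3 hold, $M,H_T\to\infty$, and $k_T\log^2k_T=o(N)$. On the sketch event, every pair $m<n$ satisfies
$$
\boxed{\;\mathcal P_{mn}(\gamma_+)+\frac{k_T}N\ \lesssim\ \mathbb E\,\mathcal E_{mn}(V_T)\ \asymp\ \big(\mathbb E\,D_{mn}(V_T)\big)^2\ \lesssim\ \mathcal P_{mn}(\gamma_-)+\frac{k_T}N.\;}
$$

The tilt and leakage terms carry the exponent of the hard class, however smooth the pair may be. Summing over pairs recovers the classification rate (1).

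**On the sample-size condition.** Chen et al. assume $M^2\log^3(N+T)=o(Nk_T)$, which implies our condition. Ours also allows early-stopped models with $M\gg N$, so the lower bound covers arbitrarily wide sketches.

**Proof sketch.** In a slow input direction $f_j$, the unlearned teacher is close to $e^{-\mu_jH_TB}Qf_j$. The vector $Qf_j$ points mostly along $u$, but the matrix exponential turns it toward $w_{mn}$. This produces the leakage.

At convergence, the optimum differs from the conditional-mean predictor $P$ by approximately $\Delta\,\Lambda[uu^\top]P$. Chen et al. bound this oracle shift by $O(\Delta)$, which is negligible in the total risk. We compute it and show that it rotates the easy boundaries by an angle of order $\Delta$.

Finally, we couple empirical GD to the nonlinear population trajectory with error $o(\sqrt{k_T/N})$ beyond a centered linear term. This is accurate enough to preserve both effects. Full proofs are in Appendices B–D.

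### 3.4 Further implications

Suppose now that the pair $\{1,2\}$ has its own source exponent:
$$
(w_{12}^\top Q_j)^2\asymp j^{-b'},\qquad b_1\le b'<a+1.\tag{4}
$$
For $k\le M$, let $\hat v\in\mathbb R^M$ minimize
$$
\frac1N\sum_{i:\,y_i=e_1}\log(1+e^{-v^\top z_i})+\frac1N\sum_{i:\,y_i=e_2}\log(1+e^{v^\top z_i})+\frac{k^{-a}}2\|v\|^2 .
$$
Take any classifier. Whenever it outputs $1$ or $2$, replace its output by $1$ if $\hat v^\top z>0$, and by $2$ otherwise.

**Proposition 2 (One-versus-one refitting).** Suppose Assumption 1 and (4) hold, $k\to\infty$ and $k=o(N)$. On the sketch event, the resulting classifier satisfies
$$
\mathbb E\,\mathcal E_{12}+(\mathbb E\,D_{12})^2\lesssim k^{1-b'}+k/N .
$$

**Corollary 1 (Rate-optimal tuning).** Suppose Assumptions 1–3 and (4) hold, and put $\beta=\min\{b',2b-1\}$. Consider all tunings covered by Theorem 3.

1. If $H_T=O(M^a)$, then $\mathbb E\,\mathcal E_{12}(V_T)\asymp\mathbb E\,\mathcal E_{01}(V_T)$. The best possible order is $N^{-(b-1)/b}$.
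2. Every tuning has $\mathbb E\,\mathcal E_{12}(V_T)\gtrsim N^{-(\beta-1)/\beta}$. This is attained by $M\asymp N^{1/\beta}$ and $H_T\ge AM^a\log M$, for a large constant $A$.
3. One-versus-one refitting attains $O(N^{-(b'-1)/b'})$ on any sketch with $M\ge N^{1/b'}$.
4. Fix the horizon $H_T=H$ and let $N\ge H^{\beta/a}$. Every width $M\ge H^{1/a}$ has $\mathbb E\,\mathcal E_{12}(V_T)\gtrsim H^{-(b-1)/a}$. A width $M\asymp(H/\log H)^{1/a}$, with a small enough constant, achieves $O\big((\log H/H)^{(\beta-1)/a}\big)$.

The exponents for $D_{12}$ are half of these.

## 4 An Explicit Example

Fix any $K$ from Proposition 1 and any $1<b<b'<a+1$. For $j>r$, set
$$
Q_j=\delta\,\big(j^{-b/2}u+j^{-b'/2}w_{12}\big).
$$
Choose the constant $\delta$ so small that $K_0:=K-\sum_{j>r}Q_jQ_j^\top\succeq K/2$ for all $d$. Let the first $r$ columns be $K_0^{1/2}O$, where the orthogonal matrix $O$ makes the entries of $w_{12}^\top K_0^{1/2}O$ equal. Then $QQ^\top=K$, and Assumptions 1–3 and (4) hold with $b_1=b'$.

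For $a=3$, $b=5/4$ and $b'=3$, Corollary 1 gives the following rates.

| Method | Excess error on the pair $\{1,2\}$ |
|---|---|
| Softmax GD, best tuning with $H_T=O(M^a)$ | $\Theta(N^{-1/5})$ |
| Softmax GD, best width and horizon | $\Theta(N^{-1/3})$ |
| One-versus-one refitting | $O(N^{-2/3})$ |

As $b\downarrow1$ with $b'$ fixed, the first two exponents tend to zero and the third is unchanged.

## 5 Related Work

**Spectral scaling laws.** The closest work is Chen et al. (2026). We use their model, sketch estimates and Stein representation. Their bounds concern sums over pairs, which the hardest contrast dominates. The effects studied here have no counterpart in the scalar-output analyses of Lin et al. (2024, 2025) and Wu et al. (2025).

**Class-dependent learning.** Tsiolis et al. (2026) prove that frequent classes are learned first in a mixture model. Kühn et al. (2026) separate the loss and error exponents of online softmax training with hard labels, under a class-symmetric ansatz. Balestriero et al. (2022) observe empirically that regularization affects classes unequally. We know of no earlier rate lower bound for an individual class pair in this setting.

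**Omitted variables and nuisance parameters.** That omitted regressors can bias multinomial logit coefficients is classical (Lee, 1982). So is fitting two classes from their own examples (Begg and Gray, 1984). In partially linear models, smoothing a nuisance can contaminate the target (Rice, 1986), while series projection leaves a higher-order bias (Donald and Newey, 1994). Our leakage and tilt terms are analogous. The new statements are the sharp orders, the barrier over all linear features, and the resulting exponents.

## 6 Conclusion

For generic teachers with a unique hardest class, the rate of Chen et al. cannot be improved for any class pair before the sketch cutoff. After the cutoff, its approximation term can at best be squared. The obstruction comes from joint softmax training, because a binary refit on the same features avoids it.

Our GD lower bounds do not cover several equally hard classes, or effective dimensions of order $N/\log^2N$ and above. We also do not identify the constant in the exponential transient.

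---

# Supplementary Material

## A Softmax Geometry and Metric Transfer

### A.1 Basic facts

The following facts are essentially Lemmas B.1, G.3, G.4 and G.8 of Chen et al.

**Lemma A.1.** Suppose $\kappa I\preceq K\preceq\kappa^{-1}I$.

1. $\nabla R(Y)=B(YY^\top)Y-BQ$.
2. The Hessian of $R$ is bounded and Lipschitz, and it is $\succeq cI$ on each bounded set. The set $\{R\le R(0)\}$ is bounded.
3. The map $B(\cdot)$ has bounded first and second derivatives, and $0\preceq B(\cdot)\preceq I$. On each bounded set, $B(\cdot)\succeq cI$.
4. With $B_M:=B(Y^*Y^{*\top})$, we have $Y^*=B_M^{-1}BP$, $\|Y^*-P\|\lesssim\Delta$, and $\mathcal E_{\rm CE}(Y^*)\asymp\Delta$.

*Proof.* Part 1 is Gaussian integration by parts.

The Hessian form of $R$ is $\mathbb E[(Eg)^\top\nabla^2\Phi(Yg)Eg]$. All derivatives of $\Phi$ are bounded, and $\nabla^2\Phi$ is positive definite. For a unit vector $e$ and an event $\mathcal A$, Cauchy–Schwarz gives
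$$
\mathbb E[(e^\top g)^2\mathbf 1_{\mathcal A}]\ge1-\sqrt{3\Pr(\mathcal A^c)}.\tag{A.1}
$$
Taking $\mathcal A$ to be an event of bounded logits proves the curvature lower bounds in parts 2 and 3. Boundedness of the sublevel set is Lemma G.3 of Chen et al. Gaussian interpolation expresses the derivatives of $B(\cdot)$ as expectations of $\frac12\nabla^4\Phi$ and $\frac14\nabla^6\Phi$, so they are bounded.

For part 4, stationarity reads $B_MY^*=BP$. Also $\nabla R(P)\Pi=(B(K-\Omega)-B)P=O(\Delta)$, so strong convexity gives $\|Y^*-P\|\lesssim\Delta$. Finally, $\mathcal E_{\rm CE}(Y^*)\asymp\|Y^*-Q\|^2=\Delta+\|Y^*-P\|^2$. ∎

### A.2 Proof of Lemma 1

Put $w=w_{mn}$, $\alpha=\alpha_{mn}(Y)$ and $\nu=Q^\top w/\|Q^\top w\|$. Write $Y^\top w=s\nu+t$ with $t\perp\nu$. Then $\|t\|=\alpha$ and $s\asymp1$.

Decompose $g=X\nu+g'$, and let $Z=t^\top g'$. The standard normal variable $X$ is independent of $g'$. The teacher and student margins for the pair are $\|Q^\top w\|X$ and $sX+Z$.

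*Upper bounds.* On $\mathcal S_{mn}$, the variable $X$ lies between $0$ and $-Z/s$. Also $|p_m-p_n|\lesssim|X|$. Hence $D_{mn}\lesssim\mathbb E|Z|\lesssim\alpha$ and $\mathcal E_{mn}\lesssim\mathbb EZ^2=\alpha^2$.

*Lower bounds.* Assume $\alpha>0$. The vector $Qg'$ is Gaussian on $w^\perp$, with covariance bounded above and below. Consider
$$
\mathcal O=\{h\in w^\perp:\ \|h\|<6,\ (Uh)_m>(Uh)_i+3\text{ for all }i\notin\{m,n\}\}.
$$
This relatively open set contains $4U^\top(e_m+e_n)$. Therefore $\Pr(Qg'\in\mathcal O)\ge2c_0$ for a constant $c_0>0$.

Choose a small constant $c_1$, and then require $\|Y-Q\|$ to be sufficiently small. With probability at least $c_0$,
$$
Qg'\in\mathcal O,\qquad\|(Y-Q)g'\|\le\tfrac12,\qquad c_1\alpha\le|Z|\le\alpha/c_1 .
$$
Fix such a $g'$, and let $X$ lie strictly between $0$ and $-Z/s$. Every teacher and student logit is then within $1$ of the corresponding entry of $UQg'$. So both classifiers choose from $\{m,n\}$, and they disagree. The logits are bounded, so $|p_m-p_n|\gtrsim|X|$. Integrating over this interval, whose length is $\asymp\alpha$, proves both lower bounds.

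If $Y=Y\Pi$, then $s(I-\Pi)\nu=-(I-\Pi)t$. Thus $\alpha^2\gtrsim\|(I-\Pi)\nu\|^2\asymp\Delta_{mn}$. ∎

## B The Oracle Shift and the Square Barrier

### B.1 First-order expansion

Differentiating Lemma A.1(1) at $Q$ along $\Lambda Q$ gives $\nabla^2R(Q)[\Lambda Q]=\mathcal L(\Lambda)Q$. Hence
$$
\langle\mathcal L(\Lambda)K,\Lambda\rangle\gtrsim\|\Lambda Q\|^2\gtrsim\|\Lambda\|^2,
$$
so $\mathcal L$ has a bounded inverse.

Since $\sum_{m<n<C}w_{mn}w_{mn}^\top=(C-1)(I-uu^\top)$, the residual of the easy contrasts is
$$
\Delta':=\operatorname{tr}\big((I-uu^\top)\Omega\big)=\frac1{C-1}\sum_{m<n<C}\Delta_{mn}.
$$

**Lemma B.1.** Suppose $\kappa I\preceq K\preceq\kappa^{-1}I$ and Assumption 3 holds. If $Y=Y\Pi$, $\|Y-P\|\le1$ and $m<n<C$, then
$$
\alpha_{mn}(Y)\ge c\Delta-c'\Big(\sqrt{\Delta\Delta'}+\|\nabla R(Y)P^\top\|+\|Y-P\|^2+\Delta^2\Big).
$$

*Proof.* Put $X=(Y-P)P^\top$. Then
$$
YP^\top=YQ^\top=K-\Omega+X,\qquad
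YY^\top-K=X+X^\top-\Omega+(Y-P)(Y-P)^\top .
$$
Lemma A.1 and Taylor's formula give
$$
\begin{aligned}
\nabla R(Y)P^\top&=B(YY^\top)X+\big(B(YY^\top)-B\big)(K-\Omega)\\
&=\big(\mathcal L(XK^{-1})-\dot B[\Omega]\big)K+O(\|Y-P\|^2+\Delta^2).
\end{aligned}
$$
Consequently,
$$
XK^{-1}=\Lambda[\Omega]+O\big(\|\nabla R(Y)P^\top\|+\|Y-P\|^2+\Delta^2\big).\tag{B.1}
$$
Since $\Omega\succeq0$, we have $\|(I-uu^\top)\Omega\|\le\sqrt{\Delta\Delta'}$. With $w=w_{mn}$, it follows that
$$
\|\Omega w\|+\|\Omega-\Delta uu^\top\|\lesssim\sqrt{\Delta\Delta'}.\tag{B.2}
$$
The vector $Q^\top K^{-1}u$ has bounded norm. It is orthogonal to $Q^\top w$, because $w^\top u=0$. Therefore
$$
\alpha_{mn}(Y)\gtrsim|w^\top YQ^\top K^{-1}u|=|w^\top XK^{-1}u-w^\top\Omega K^{-1}u| .
$$
By (B.1) and (B.2), the last expression equals $\Delta\,|w^\top\Lambda[uu^\top]u|$ up to the stated error. Assumption 3 completes the proof. ∎

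### B.2 Proof of Theorem 1

By Lemma A.1(4), $\varepsilon\asymp\Delta\asymp\|Y^*-Q\|^2$. So Lemma 1 applies when $\varepsilon_0$ is small, and it gives the upper bounds.

For the lower bounds, it suffices to find $m<n<C$ with $\alpha_{mn}(Y^*)\gtrsim\Delta$. Fix a small constant $c_0$.

- If $\Delta'\ge c_0\Delta$, Lemma 1 gives a pair with $\alpha_{mn}^2\gtrsim\Delta\gtrsim\Delta^2$.
- If $\Delta'<c_0\Delta$, use $\nabla R(Y^*)P^\top=0$ and $\|Y^*-P\|\lesssim\Delta$ in Lemma B.1. This gives $\alpha_{12}\ge(c-c'\sqrt{c_0})\Delta-O(\Delta^2)\gtrsim\Delta$.

Finally, if $\Delta_{mn}=0$, then $Q^\top w_{mn}=P^\top w_{mn}$. In that case $\alpha_{mn}(Y^*)\lesssim\|Y^*-P\|\lesssim\Delta$, which proves tightness. ∎

### B.3 Proof of Proposition 1

The matrix $B(K)$ is the integral of a bounded function against a Gaussian density. It is therefore real analytic on the positive definite cone. So is $\Lambda[uu^\top]$, because $\mathcal L$ is invertible there. The zero set of a nonzero analytic function on a connected open set is closed and null. It thus suffices to show that neither number vanishes identically.

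By symmetry, take $w=w_{12}$. Rescale $u$ to $U^\top e_C$, and let $\Phi_i=\nabla^i\Phi(0)$. Put $p=1/C$, so that $\Phi_2=pI$. Square brackets denote contraction with a matrix. For $K=sK_1$ and $s\downarrow0$,
$$
B=pI+\tfrac s2\Phi_4[K_1]+O(s^2),\qquad
\dot B[X]=\tfrac12\Phi_4[X]+\tfrac s4\Phi_6[X,K_1]+O(s^2\|X\|).
$$
Equation (2) then gives $\Lambda[uu^\top]=\Lambda_0+s\Lambda_1+O(s^2)$, where
$$
\begin{aligned}
p\Lambda_0&=\tfrac12\Phi_4[uu^\top],\\
p\Lambda_1&=\tfrac14\Phi_6[uu^\top,K_1]-\tfrac12\Phi_4[K_1]\Lambda_0-\tfrac12\Phi_4[\Lambda_0K_1+K_1\Lambda_0^\top].
\end{aligned}
$$
The coefficients of $s$ are linear in $K_1$. If they are nonzero at some $K_1\succeq0$, they are nonzero at nearby positive definite matrices. We may therefore evaluate them at $K_1=(w+u)(w+u)^\top$.

We have
$$
\Phi(xw+tu)=\log(C-3+2\cosh x+e^t)-pt,
$$
so derivatives of odd order in $w$ vanish. Let $\pi(t)=e^t/(C-1+e^t)$. At $x=0$, we have $\partial_t\Phi=\pi-p$ and $\partial_x^2\Phi=2(1-\pi)/(C-1)$. Using $\pi'=\pi(1-\pi)$ and writing $v=p(1-p)$, we obtain
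$$
\begin{gathered}
\chi:=\Phi_4(w,w,u,u)=-2p^2(1-2p),\qquad \Phi_4(u,u,u,u)=v(1-6v),\\
\Phi_6(w,w,u,u,u,u)=\chi(1-12v).
\end{gathered}
$$
The matrix $\Lambda_0$ commutes with all class permutations that fix $C$. Hence $w$ and $u$ are eigenvectors of $\Lambda_0$, with eigenvalues
$$
\sigma_w=-\tfrac12p(1-2p),\qquad \sigma_u=\tfrac12(1-6v).
$$
It follows that $\frac12w^\top\Phi_4[K_1]u=\chi$ and
$$
p\,w^\top\Lambda_1u=\chi\Big[\tfrac12(1-12v)-\sigma_u-(\sigma_w+\sigma_u)\Big]=p^2(1-2p)(1-p+2p^2).
$$
Both are nonzero for $C\ge3$. ∎

## C Population Gradient Descent

Condition on the sketch event, and abbreviate
$$
H=H_T,\quad k=k_T,\quad\rho=k^{1-b},\quad\tau=H/k^a=\max\{1,H/M^a\},\quad\theta_j=Qf_j .
$$
In this appendix $Y_t=Y(V_t^{\rm pop})$. Note that $\|V\|^2=\sum_j\|Y(V)f_j\|^2/\mu_j$. Since $q<1$, dyadic summation in (3) gives
$$
\sum_{\mu_j>s}\|\theta_j\|^2/\mu_j\lesssim s^{q-1}.\tag{C.1}
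$$

### C.1 The nonlinear trajectory

**Lemma C.1.** Under Assumption 1, the following hold for $0\le t\le T$.

1. $\|Y_t-Y^*\|^2\lesssim(1+H_t)^{-q}e^{-\gamma H_t/M^a}$.
2. $\|V_t^{\rm pop}\|^2\lesssim k^a\rho$.
3. If $H\ge M^a$, then $\|\nabla R(Y_T)P^\top\|\lesssim\rho\,e^{-\gamma\tau}$.
4. For each fixed $L'$ and all $\mu_j\le L'k^{-a}$,
$$
\|(Y_T-Q)f_j+e^{-\mu_jHB}\theta_j\|\lesssim\sqrt\rho\,\|\theta_j\|,
$$
with a constant depending on $L'$.

*Proof.* GD decreases the risk, so the iterates stay in a bounded set. There, $E_t:=R(Y_t)-R(Y^*)\asymp\|Y_t-Y^*\|^2$.

*Part 1.* For smooth convex GD and any comparator $V'$,
$$
\mathcal R_S(V_t^{\rm pop})-\mathcal R_S(V')\le\frac{\|V'\|^2}{2H_t}
$$
(Chen et al., Lemma C.1). Choose $Y(V')=\sum_{\mu_j>1/H_t}Y^*f_jf_j^\top$. Lemma A.1(4) gives $\|Y^*f_j\|\lesssim\|\theta_j\|$, so (3) and (C.1) yield $E_t\lesssim(1+H_t)^{-q}$.

Strong convexity and $\mu_M\gtrsim M^{-a}$ give $\|\nabla\mathcal R_S(V_t^{\rm pop})\|^2\gtrsim M^{-a}E_t$. Hence $E_t\le(1-c\eta_tM^{-a})E_{t-1}$. Use the polynomial bound up to a time $s$ with $|H_s-H_t/2|\le1$, and this contraction afterwards.

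*Part 2.* Put $\zeta_t=Y_tf_j$ and $B_t=B(Y_tY_t^\top)$. Lemma A.1(1) gives the exact recursion
$$
\zeta_t=\zeta_{t-1}-\eta_t\mu_j(B_{t-1}\zeta_{t-1}-B\theta_j).\tag{C.2}
$$
Since $cI\preceq B_t\preceq I$, we get $\|\zeta_t\|\lesssim\min\{1,\mu_jH\}\|\theta_j\|$. Now sum $\|\zeta_t\|^2/\mu_j$ using (3) and (C.1). The result is $O(H^{1-q})$ if $H\le M^a$, and $O(M^{a(1-q)})$ otherwise. Both equal $O(k^a\rho)$.

*Part 3.* Each step multiplies the gradient by $I-\eta_t\bar G$, where $\bar G$ is an averaged Hessian. So the gradient norm is nonincreasing. Summing the descent inequality over the second half of the horizon and using part 1 gives
$$
\|\nabla\mathcal R_S(V_T^{\rm pop})\|^2\lesssim H^{-1-q}e^{-\gamma\tau}.
$$
By Cauchy–Schwarz,
$$
\|\nabla R(Y_T)P^\top\|\le\|\nabla\mathcal R_S(V_T^{\rm pop})\|\Big(\sum_j\|\theta_j\|^2/\mu_j\Big)^{1/2}.
$$
The last sum is $O(M^{a(1-q)})$, and $M^{-aq}=\rho$ in this regime. The claim follows.

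*Part 4.* Put $\zeta^*=Y^*f_j$, so that $B_M\zeta^*=B\theta_j$. Then (C.2) becomes
$$
\zeta_t-\zeta^*=(I-\eta_t\mu_jB_M)(\zeta_{t-1}-\zeta^*)-\eta_t\mu_j(B_{t-1}-B_M)\zeta_{t-1}.
$$
We have $\|B_t-B_M\|\lesssim\|Y_t-Y^*\|$, and part 1 gives $\sum_t\eta_t\|Y_{t-1}-Y^*\|\lesssim k^a\sqrt\rho$. Therefore
$$
\zeta_T=\zeta^*-\prod_{t\le T}(I-\eta_t\mu_jB_M)\,\zeta^*+O(\sqrt\rho\,\|\theta_j\|).
$$
For $x_t\in[0,\frac12]$, we have $|\prod(1-x_t)-e^{-\sum x_t}|\le\max x_t$. So the product equals $e^{-\mu_jHB_M}+O(k^{-a})$.

Next, $\|B_M-B\|\lesssim\Delta$, and both matrices are $\succeq cI$. Duhamel's formula gives $\|e^{-xB_M}-e^{-xB}\|\lesssim\Delta$ uniformly in $x\ge0$. Also $\|\zeta^*-\theta_j\|\lesssim\Delta\|\theta_j\|$. Since $k^{-a}+\Delta\lesssim\sqrt\rho$, the claim follows. ∎

### C.2 Exponential sums

The next elementary estimate is of Turán type. It prevents the leakage from cancelling on all spectral bands at once.

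**Lemma C.2.** Let $\phi(x)=\sum_{i=1}^pc_ie^{-s_ix}$ with real $c_i$ and $s_i\in[0,1]$, and let $X\ge1$. Suppose $|\phi|\le\delta$ at $2^{p-1}$ points of $[0,X]$ whose mutual distances are at least $1$. Then $|\phi|+|\phi'|\le e^{A_pX}\delta$ on $[0,X]$, where $A_p$ depends only on $p$.

*Proof.* The case $p=1$ is immediate. For $p>1$, let $s_p$ be the smallest exponent and put $\psi=e^{s_px}\phi$. Then $\psi'$ is a sum of $p-1$ exponentials of the allowed form.

Group the points into consecutive disjoint pairs. The mean value theorem gives $2^{p-2}$ points, at mutual distance at least $1$, where $|\psi'|\le2e^X\delta$. Induction bounds $\psi'$ on $[0,X]$. Integrating from one of the original points bounds $\psi$, and hence $\phi$ and $\phi'$. ∎

### C.3 Proof of Theorem 2

Put $w=w_{mn}$ and $\alpha=\alpha_{mn}(Y_T)$. Lemmas A.1 and C.1 give $\|Y_T-Q\|^2\lesssim\rho$. So Lemma 1 applies, and it suffices to estimate $\alpha^2$.

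*Upper bound.* We have
$$
\alpha\le\|(Y_T-Q)^\top w\|\lesssim\Delta_{mn}^{1/2}+\|Y^*-P\|+\|Y_T-Y^*\| .
$$
Now use $\|Y^*-P\|\lesssim\Delta\asymp M^{1-b}$ and Lemma C.1(1).

*Leakage.* Let $\phi(x)=w^\top e^{-xB}u$. Then
$$
|\phi(0)|+|\phi'(0)|=|w^\top u|+|w^\top Bu|\gtrsim1 .
$$
This follows from Assumption 3 if $n<C$, and from $|w^\top u|\ge1$ if $n=C$.

For a large constant $L$, define the bands
$$
J_i=\{j:\ L^{2i-1}\le\mu_jk^a\le L^{2i}\},\qquad1\le i\le2^{r-1}.
$$
For large $k$, (3) and Assumption 2 show that each band $J$ satisfies
$$
\sum_{j\in J}\|\theta_j\|^2\asymp\sum_{j\in J}(u^\top\theta_j)^2\asymp\rho,\qquad
\sum_{j\in J}\|(I-uu^\top)\theta_j\|^2\lesssim k^{1-b_1}.
$$
For $j\in J_i$, the number $\mu_jH$ lies in $[L^{2i-1}\tau,L^{2i}\tau]$. Apply Lemma C.2 with $X=L^{2^r}\tau$ to the minimizers of $|\phi|$ on these intervals. It yields a band $J$ on which $|\phi(\mu_jH)|\gtrsim e^{-\gamma\tau}$.

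By Lemma C.1(4), for $j\in J$,
$$
w^\top(Y_T-Q)f_j=-\phi(\mu_jH)\,u^\top\theta_j+O\big(\|(I-uu^\top)\theta_j\|+\sqrt\rho\,\|\theta_j\|\big).
$$
Also $\alpha=\|(Y_T-Q)^\top w-sQ^\top w\|$ for some $|s|\lesssim\sqrt\rho$. The projection of $sQ^\top w$ onto $\operatorname{span}\{f_j:j\in J\}$ has norm $O(\rho)$. Projecting onto this span gives
$$
\alpha\ge c\sqrt\rho\,e^{-\gamma\tau}-c'\big(k^{(1-b_1)/2}+\rho\big).\tag{C.3}
$$

*Case $\tau\le c_0\log k$.* For a small enough constant $c_0$, (C.3) gives
$$
\alpha^2\gtrsim\rho\,e^{-2\gamma\tau}\ge\rho^2\ge M^{2(1-b)}.
$$
We also have $\rho\ge H^{-q}$ and $\tau\le1+H/M^a$. So $\alpha^2$ dominates both the tilt and the leakage term when $\gamma_+\ge2\gamma$.

*Case $\tau>c_0\log k$.* Here $k=M$. The leakage term is at most $M^{2(1-b)}$ when $\gamma_+\ge(b-1)/c_0$, so it suffices to show $\alpha\gtrsim\Delta$. We have $\Delta'\lesssim M^{1-b_1}=o(\Delta)$. Lemma C.1 gives
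$$
\|\nabla R(Y_T)P^\top\|+\|Y_T-P\|^2\lesssim\Delta e^{-\gamma\tau}+\Delta^2=o(\Delta).
$$
If $n<C$, Lemma B.1 yields $\alpha\gtrsim\Delta$. If $n=C$, then $\|\Omega-\Delta uu^\top\|=o(\Delta)$, so Lemma 1 yields $\alpha^2\gtrsim\Delta_{mC}\asymp\Delta\gtrsim\Delta^2$.

In both cases Lemma 1 also gives $\alpha^2\gtrsim\Delta_{mn}$. This completes the proof. ∎

## D Empirical Full-Batch Gradient Descent

Put $W=S\Sigma S^\top$ and $G=\nabla^2\mathcal R_S(V^*)$. By Lemma A.1, $G\asymp I_r\otimes W$ in the positive semidefinite order. Define
$$
\lambda=k^{-a},\qquad\epsilon=\sqrt{k/N},\qquad
|E|_\pm^2=\langle E,(G+\lambda)^{\pm1}E\rangle,\qquad
\xi(V)=\nabla\widehat R_N(V)-\nabla\mathcal R_S(V).
$$
The norms $|\cdot|_+$ and $|\cdot|_-$ are dual. We have $\|Y(E)\|\lesssim|E|_+\lesssim|E|_-$.

### D.1 Uniform concentration

We use the following case of Dirksen (2015, Theorem 5.5). Let a function class have $\psi_2$-radius $O(1)$ and chaining functional $\gamma_2\lesssim\sqrt k$ in the $\psi_2$ metric. Then, for $v\ge1$, with probability at least $1-e^{-v}$,
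$$
\sup_f\big|\widehat{\mathbb E}_Nf^2-\mathbb Ef^2\big|\lesssim\sqrt{\frac{k+v}N}+\frac{k+v}N,\tag{D.1}
$$
where $\widehat{\mathbb E}_N$ is the average over $N$ independent observations.

**Lemma D.1.** Let $V^\circ$ be deterministic, and let $k\le N$ be large. Then $\mathbb E|\xi(V^\circ)|_-^4\lesssim\epsilon^4$. Moreover, on an event $\mathcal B$ of probability at least $1-e^{-k/2}$,
$$
|\xi(V^\circ)|_-\lesssim\epsilon,\qquad
|\xi(V)-\xi(V^\circ)|_-\lesssim\epsilon\big(|V-V^\circ|_++k^{-1}\big)
$$
for all $V$ with $|V-V^\circ|_+\le k$.

*Proof.* Fix $s>0$, and let $E,F$ range over the unit ball of $|\cdot|_+$. The quantity $s^{-1}\langle\xi(V^\circ+sE)-\xi(V^\circ),F\rangle$ is the centered empirical mean of
$$
\sum_{i=1}^r\frac{\partial_i\Phi(V^\circ z+sEz)-\partial_i\Phi(V^\circ z)}{s}\,(Fz)_i .
$$
Each factor vanishes when its matrix argument is zero. Its $\psi_2$ increments are $O(\|Y(E-E')\|)$ or $O(\|Y(F-F')\|)$, uniformly in $s$.

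In this metric the unit ball has bounded radius, and its Gaussian width is
$$
O\bigg(\Big(\sum_j\frac{\mu_j}{\mu_j+\lambda}\Big)^{1/2}\bigg)=O(\sqrt k).
$$
The majorizing measure theorem (Talagrand, 2014) therefore gives $\gamma_2\lesssim\sqrt k$. Apply (D.1) through the identity $4ff'=(f+f')^2-(f-f')^2$. Take $v=k$ and a union bound over dyadic $s\in[k^{-1},2k]$.

For $\xi(V^\circ)$, replace the first factor by the bounded function $(\nabla\Phi(V^\circ z)-U^\top y)_i$. Integrating the resulting tail bound gives the fourth moment. ∎

### D.2 Coupling to the population trajectory

Take $V^\circ=V_T^{\rm pop}$. Define
$$
\Psi(t,s)=\prod_{i=s+1}^t(I-\eta_iG),\qquad
Z_t=-G^{-1}\big(I-\Psi(t,0)\big)\,\xi(V^\circ).
$$

**Lemma D.2.** We have $|Z_t|_+\lesssim|\xi(V^\circ)|_-$ for $t\le T$. Under the conditions of Theorem 3, uniformly on $\mathcal B$,
$$
|V_T-V_T^{\rm pop}-Z_T|_+=o(\epsilon).
$$

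*Proof.* Either $\lambda=1/H$, or every eigenvalue $\nu$ of $G$ satisfies $\nu\gtrsim\lambda$. In both cases, for $0\le h\le H$,
$$
(\nu+\lambda)\min\{\nu^{-1},H\}\lesssim1,\qquad
(\nu+\lambda)e^{-\nu h}\lesssim\frac{e^{-c\lambda h}}{1+h}.\tag{D.2}
$$
The first inequality proves the bound on $Z_t$.

Put $\delta_t=V_t-V_t^{\rm pop}$. Then
$$
\delta_t=(I-\eta_tG)\delta_{t-1}-\eta_t\xi(V^\circ)-\eta_tF_{t-1},\tag{D.3}
$$
where
$$
F_s=\big[\nabla\mathcal R_S(V_s)-\nabla\mathcal R_S(V_s^{\rm pop})-G\delta_s\big]+\big[\xi(V_s)-\xi(V^\circ)\big].
$$
Hence $\delta_t-Z_t=-\sum_{s=1}^t\eta_s\Psi(t,s)F_{s-1}$.

Let $\chi_s=(1+H_s)^{-q/2}$ and $\omega=\sqrt\rho+k^{-1}$. Lemma C.1(1)–(2) gives
$$
\|Y(V_s^{\rm pop}-V^*)\|\lesssim\chi_s,\qquad|V_s^{\rm pop}-V^\circ|_+\lesssim\chi_s+\sqrt\rho .
$$
The Lipschitz Hessian controls the first bracket in $F_s$, and Lemma D.1 controls the second. On $\mathcal B$, whenever $|\delta_s|_+\le1$,
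$$
|F_s|_-\lesssim(\chi_s+\omega+|\delta_s|_+)(\epsilon+|\delta_s|_+).\tag{D.4}
$$

Suppose that $|\delta_s|_+\le A\epsilon\le1$ for all $s<t$, where $A\ge1$. The kernel on the right of (D.2) has integral $O(\log k)$. Its convolution with $\chi$ is $O(\chi_t\log(2+H_t))$, as one sees by splitting the integral at $H_t/2$. Since $\eta_s\le1$, the corresponding sums obey the same bounds. Thus
$$
|\delta_t-Z_t|_+\le c_1A\epsilon\big[\chi_t\log(2+H_t)+(\omega+A\epsilon)\log k\big],\tag{D.5}
$$
where $c_1$ does not depend on $A$.

Choose a constant $h_0$ such that $c_1\chi_t\log(2+H_t)\le\frac14$ whenever $H_t\ge h_0$. For $H_t<h_0$, (D.3) and (D.4) give
$$
\epsilon+|\delta_t|_+\le(1+c_2\eta_t)(\epsilon+|\delta_{t-1}|_+),
$$
with $c_2$ independent of $A$. So $|\delta_t|_+\le e^{c_2h_0}\epsilon$ in that range.

Now fix $A\ge e^{c_2h_0}$ so large that $|Z_t|_+\le A\epsilon/2$ on $\mathcal B$. The sample-size condition gives $(\omega+A\epsilon)\log k\to0$. Therefore (D.5) closes the induction for all $t\le T$. At $t=T$, its right side is $o(\epsilon)$, because $H\to\infty$. ∎

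### D.3 Proof of Theorem 3

Fix $w=w_{mn}$. We first show that the sample fluctuation has full size in this pair.

Conditioning on $x$ and using Lemma A.1(2) at $Q$ gives
$$
N\operatorname{Var}\langle\xi(V^\circ),E\rangle\ge\mathbb E\big[(Ez)^\top\nabla^2\Phi(Qg)Ez\big]\gtrsim\|Y(E)\|^2 .
$$
Boundedness of the softmax residual gives the reverse inequality. So $\operatorname{Cov}\xi(V^\circ)\asymp G/N$.

For $\psi(\nu)=\nu^{-1}\big(1-\prod_t(1-\eta_t\nu)\big)$, we have $\psi(\nu)\asymp\min\{\nu^{-1},H\}$ on the spectrum of $G$. For a unit vector $f\in\mathbb R^d$, put $E_f=w(S\Sigma^{1/2}f)^\top$. Then
$$
\operatorname{Var}\big(w^\top Y(Z_T)f\big)\asymp\frac1N\langle E_f,G\psi(G)^2E_f\rangle
\le\frac1N\langle E_f,G^{-1}E_f\rangle\lesssim\frac1N.\tag{D.6}
$$

Take $f=f_j$ with $j\le k$. Then $\|E_f\|^2=2\mu_j$. The normalized spectral measure of $G$ at $E_f$ has mean $O(\mu_j)$ and inverse mean $O(1/\mu_j)$. By Markov's inequality, at least half of its mass lies at $\nu\asymp\mu_j$. There $\nu\psi(\nu)^2\gtrsim1/\mu_j$, since $\mu_jH\gtrsim1$. So the variance in (D.6) is $\gtrsim1/N$ for every $j\le k$.

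The function $\alpha_{mn}$ removes one fixed direction from $Y^\top w$. By (D.6), this costs only $O(1/N)$ in variance. Together with Lemmas D.1 and D.2, we obtain
$$
\mathbb E\,\alpha_{mn}(Y(Z_T))^2\asymp\epsilon^2,\qquad
\mathbb E\,\alpha_{mn}(Y(Z_T))^4\lesssim\epsilon^4 .
$$

Put $X=\alpha_{mn}(Y(V_T^{\rm pop}+Z_T))$ and $\sigma^2=\alpha_{mn}(Y(V_T^{\rm pop}))^2+\epsilon^2$. The function $\alpha_{mn}$ is the Euclidean norm of a linear map, and $Z_T$ is centered. Hence $\mathbb EX^2\asymp\sigma^2$ and $\mathbb EX^4\lesssim\sigma^4$. By the Paley–Zygmund inequality, $X\ge c\sigma$ with probability at least $c'$.

On $\mathcal B$, Lemma D.2 gives
$$
\alpha_{mn}(Y(V_T))=X+o(\epsilon)\lesssim\sigma,\qquad\|Y(V_T)-Q\|=o(1).
$$
So Lemma 1 applies on $\mathcal B$. Off $\mathcal B$ both metrics are at most $1$, and Theorem 2 gives $e^{-k/2}\lesssim\rho^2\lesssim\sigma^2$. We conclude that
$$
\mathbb E\,\mathcal E_{mn}(V_T)\asymp\sigma^2,\qquad\mathbb E\,D_{mn}(V_T)\asymp\sigma .
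$$
Substituting Theorem 2 into $\sigma^2$ finishes the proof. ∎

## E Proofs of the Further Implications

### E.1 Proof of Proposition 2

Put $h=Q^\top w_{12}$, $\lambda=k^{-a}$ and $\epsilon=\sqrt{k/N}$. For $v\in\mathbb R^M$, write $\bar v=\Sigma^{1/2}S^\top v$ and $|v|_+^2=v^\top(W+\lambda)v$.

The unpenalized population objective is
$$
R_{12}(\bar v)=\mathbb E\big[p_1\log(1+e^{-\bar v^\top g})+p_2\log(1+e^{\bar v^\top g})\big].
$$
Since $p_1/p_2=e^{h^\top g}$, its gradient vanishes at $\bar v=h$. Its Hessian is bounded. On bounded sets the Hessian is also $\succeq cI$, by (A.1) applied to an event on which $Qg$ and $\bar v^\top g$ are bounded.

Choose $v^\circ$ with $\bar v^\circ=\sum_{\mu_j>\lambda}(h^\top f_j)f_j$. Applying (3) and (C.1) to $w_{12}^\top Q$ gives
$$
\|\bar v^\circ-h\|^2+\lambda\|v^\circ\|^2\lesssim k^{1-b'}.
$$
So the penalized population gradient at $v^\circ$ has dual norm $O(k^{(1-b')/2})$.

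The proof of Lemma D.1 applies to this loss. Its residual is bounded and Lipschitz in $v^\top z$, and the extra factor $\mathbf 1\{y\in\{e_1,e_2\}\}$ is bounded. Let $\widehat F$ be the penalized empirical objective. With probability at least $1-e^{-k/2}$, every $v$ with $|v-v^\circ|_+=s\le1$ satisfies
$$
\langle\nabla\widehat F(v),v-v^\circ\rangle\ge cs^2-c'\big(k^{(1-b')/2}+\epsilon\big)s .
$$
This is positive when $s$ is a large constant multiple of $k^{(1-b')/2}+\epsilon$. By convexity, $\hat v$ lies inside that sphere. Hence
$$
\|\Sigma^{1/2}S^\top\hat v-h\|\lesssim k^{(1-b')/2}+\epsilon .
$$

For the refitted classifier, $\mathcal S_{12}$ forces $\hat v^\top z$ and $h^\top g$ to have opposite signs, up to a null set. The upper-bound argument in Appendix A.2 now gives both claims. The failure event contributes at most $e^{-k/2}\lesssim k^{1-b'}$. ∎

### E.2 Proof of Corollary 1

By (3) and (4), $\Delta_{12}\asymp M^{1-b'}$. Therefore
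$$
\mathcal P_{12}(\gamma)\asymp M^{1-\beta}+H_T^{-q}e^{-\gamma H_T/M^a}.
$$

If $H_T=O(M^a)$, then $\mathcal P_{mn}(\gamma_\pm)\asymp k_T^{1-b}$ for every pair. Minimizing $k^{1-b}+k/N$ over $k$ proves part 1.

For part 2, we always have $\mathcal P_{12}(\gamma_+)\gtrsim k_T^{1-\beta}$. The second term gives this when $H_T\le M^a$, and the first term gives it otherwise. Next, $k^{1-\beta}+k/N\gtrsim N^{-(\beta-1)/\beta}$ for all $k$. With the stated tuning and $A\ge(\beta-b)/\gamma_-$, the leakage is $O(M^{1-\beta})$. The sample-size condition holds because $\beta>1$, so the bound is attained.

Part 3 is Proposition 2 with $k=N^{1/b'}$.

For part 4, the lower bound follows from part 1, since $k_T=H^{1/a}$ there. For the upper bound, choose the constant in $M\asymp(H/\log H)^{1/a}$ so that $H\ge AM^a\log M$. Then the leakage is $O(M^{1-\beta})$. Also $M/N\le M^{1-\beta}$, because $N\ge H^{\beta/a}\ge M^\beta$. Theorem 3 gives the claim. ∎
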